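# Balanced Order Partitioning Has a Compact Linear Program, but Not a Symmetric One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A store that divides $n$ items among pickers may require each picker to handle at least $\ell$ of them. The standard LP for this requirement has a cut constraint for every nonempty set of fewer than $\ell$ items. Can a few auxiliary variables replace these constraints, and can they do so while treating all items alike? We give a polynomial-size formulation that projects exactly onto the LP. We then show that symmetry under relabeling the items is costly, even for approximate formulations. Let $2\le t\le\ell\le n/2$, and let relaxations be independent of the distances. Every symmetric LP relaxation with fewer than $\binom nt$ inequalities has integrality gap $\Omega(\ell/t)$, and $\binom nt n^{O(1)}$ inequalities achieve gap $O(\ell/t)$. For $\ell=\lfloor n/2\rfloor$, a gap of 4 therefore needs only polynomial size in general, but size $2^{\Omega(n)}$ for a symmetric LP. For a symmetric semidefinite program we show that the size needed is $n^{\Theta(\sqrt n)}$.

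**Keywords:** Order partitioning; Extended formulations; Symmetry

## 1 INTRODUCTION

An online grocery service fills its orders by sending pickers through a store. Each order stays with one picker, and a picker is only worth engaging for a large enough workload. Gollapudi, Kumar, Panigrahi, and Panigrahy [16] model this as the balanced traveling $k$-salesperson problem ($k$-BTSP) and give a 4-approximation. Their analysis rests on an LP with two exponential families of cut constraints. The *connectivity constraints* keep each order together. The *balance constraints* give each picker at least $\ell$ items.

Flows compress the connectivity constraints without changing the LP. The authors of [16, Section 5] remark that they know no comparable encoding of the balance constraints, and for this reason do not test against an exact solver. If only integer solutions matter, one can use a flow that sends $1/\ell$ of a unit from each item to each of $\ell$ items in its tree. But this weakens the relaxation by a factor of order $\ell$. Natural refinements, with variables indexed by pairs or triples of items, are all invariant under relabeling the items. This suggests a question: *can the balance constraints be encoded succinctly at full strength, and if so, can the encoding treat all items alike?*

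**Our work.** The first answer is yes. We attach flows to the leaves of a monotone Boolean formula for "at least $\ell$", and prove that the resulting program describes the balance constraints exactly (Theorem 4.1). The full LPs of [16] thus have polynomial-size formulations. So does the dominant of the cuts that have fewer than $\ell$ vertices on one side.

The second answer is no, for large $\ell\le n/2$. We determine, up to constant factors in the gap and polynomial factors in the size, the tradeoff between size and integrality gap for symmetric LPs (Theorem 4.3). In particular, no symmetric LP of polynomial size improves on the simple flow above by more than a constant factor. Semidefinite programs help only partly (Theorem 4.4). For $\ell=\lfloor n/2\rfloor$ the results are as follows.

| Type of relaxation | Size needed for gap at most 4 |
|---|---|
| LP | $n^{O(1)}$ |
| Symmetric SDP | $n^{\Theta(\sqrt n)}$ |
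| Symmetric LP | $2^{\Theta(n)}$ |

The lower bounds are unconditional. They hold in a store with two shelves and single-item orders.

## 2 RELATED WORK

Yannakakis [29] proved exponential lower bounds for symmetric formulations of matchings and tours, and suggested that asymmetry should not help much. Kaibel, Pashkovich, and Theis [22] showed that it can: matchings or cycles with $\lfloor\log n\rfloor$ edges have polynomial-size formulations, while symmetric ones need size $n^{\Omega(\log n)}$. To our knowledge this was the largest separation known for the polyhedron of a graph problem under vertex relabelings. Ours is exponential, and it survives any constant-factor approximation. An exponential separation is known in a different setting, that of regular polygons under rotations [19]. Atserias, Dawar, and Ochremiak [3] characterize symmetric LPs that need only contain the correct 0/1 points, a task that is easy for the balance condition. Pokutta [26] gives a cubic symmetric lower bound for spanning trees.

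The balance constraints can be separated in polynomial time. Armon and Zwick [2] find a minimum cut with a small side, and Goemans and Soto [14] handle every family of sets closed under inclusion. Efficient separation does not by itself give a small formulation. Flow formulations are standard for the dominants of all cuts and of Steiner cuts [8]; we know of none under a size bound.

The use of Boolean formulas to build LPs goes back to Hrubeš [21], and was developed in [4, 12, 17]. We use the rule of Fiorini, Huynh, and Weltge [12], in which AND becomes intersection and OR becomes convex hull. That rule gives relaxations that imply the cut constraints but may be strictly stronger. The new step is a decomposition of every *fractional* solution, which makes our formulation exact.

Our passage from symmetry to low-degree certificates follows [29] for LPs and [7, 10, 23] for SDPs. The degree lower bounds use Grigoriev's knapsack functional [20] and the polynomial method of Nisan and Szegedy [25].

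## 3 PRELIMINARIES

### 3.1 Background and problem formulation

Let $V$ be a set of $n$ items, let $E$ be the set of all pairs, and let $2\le\ell\le n$. Distances $d$ satisfy the triangle inequality, and items on the same shelf are at distance zero. Write $\delta(S)$ for the edges leaving $S$, and $x(A,B)$ for the total $x$-value between disjoint sets $A$ and $B$. A spanning forest is *balanced* if each of its trees has at least $\ell$ vertices. The balance constraints define the polyhedron

$$P_\ell=\{x\in\mathbb R^E_{\ge0}:\ x(\delta(S))\ge1\text{ whenever }0<|S|<\ell\}.$$

**Fact 3.1** ([15]; see also [16, Lemma 6.3]). *Some balanced forest costs at most $2\min\{d\cdot x:x\in P_\ell\}$.*

**Formulations.** A formulation has variables $x\in\mathbb R^E$ and auxiliary variables, which together range over an affine space $\mathcal A$. A *linear* formulation of size $R$ imposes affine inequalities $g_1,\dots,g_R\ge0$. A *semidefinite* formulation of size $R$ imposes $M\succeq0$, where $M$ is an affine map from $\mathcal A$ to symmetric $R\times R$ matrices. Neither may depend on $d$.

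Let $Q$ be the projection of the feasible set onto $x$. The formulation is *exact* for a polyhedron if $Q$ equals it. It is a *relaxation* if $Q$ contains the incidence vector of every balanced forest. Its *gap* is the supremum, over $d$, of the ratio between the cheapest balanced forest and $\inf_{x\in Q}d\cdot x$. The gap is infinite if the forest cost is positive and the infimum is not.

**Symmetry.** A formulation is *symmetric* if, for every permutation $\sigma$ of $V$, there is an affine bijection $\kappa$ of $\mathcal A$ that relabels $x$ by $\sigma$ and satisfies the following.

- In the linear case, $g_1\circ\kappa,\dots,g_R\circ\kappa$ is a reordering of $g_1,\dots,g_R$.
- In the semidefinite case, $M\circ\kappa=OMO^{\mathsf T}$ for some orthogonal matrix $O$.

This covers the symmetric formulations of [22, 29]. If $\ell>n/2$, then $P_\ell$ constrains every cut and has a small symmetric flow formulation. Our lower bounds therefore assume $\ell\le n/2$.

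### 3.2 A general balance framework

A *monotone formula* $\varphi$ is a binary tree of AND and OR gates whose $|\varphi|$ leaves are labeled by items. Let $\varphi(S)$ be its value when exactly the items of $S$ are true, and put

$$P_\varphi=\{x\in\mathbb R^E_{\ge0}:\ x(\delta(S))\ge1\text{ whenever }S\ne\emptyset\text{ and }\varphi(S)=0\}.$$

The condition $|S|\ge\ell$ has a monotone formula of size $O(\ell^{4.3}n\log n)$, by Boppana's refinement [6] of a construction of Valiant [28]. The sorting network of [1] gives one of polynomial size in deterministic polynomial time. For such a formula, $P_\varphi=P_\ell$. Lower bounds on total item weight also fit this framework, with formulas of size $n^{O(\log n)}$ [5].

## 4 FORMULATIONS

In this section we describe the formulations and state our results. All proofs are in Section 5.

**A compact formulation.** For each $v\in V$, take a separate copy of $\varphi$. Give each node of the copy a pair of variables $(y,\beta)$, with *capacities* $y\in\mathbb R^E_{\ge0}$ and *supplies* $\beta\in\mathbb R^V$. Supplies may be negative. Impose the following constraints.

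1. The pair at the root is $(x,\mathbf 1_v)$, where $\mathbf 1_v$ is the unit vector of $v$.
2. The pair at an AND gate equals the pair at each of its children.
3. The pair at an OR gate is the sum of the pairs at its children.
4. At a leaf labeled $u$ there are flow variables $f_{ij}=-f_{ji}$ with $f_{ij}\le y_{ij}$, and $\sum_j f_{ij}\ge\beta_i$ for every $i\ne u$.

Thus a leaf labeled $u$ must route its supplies to $u$, and an item of negative supply may absorb flow along the way.

**Theorem 4.1.** *For every monotone formula $\varphi$, this program is exact for $P_\varphi$. It has $O(|\varphi|n^3)$ variables and constraints, with coefficients in $\{0,\pm1\}$. In particular, $P_\ell$ has an exact linear formulation of size $O(\ell^{4.3}n^4\log n)$, and one of polynomial size can be built in deterministic polynomial time.*

**Corollary 4.2.** *The following have exact linear formulations of polynomial size:*

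*(a) the LPs of [16] for balanced Steiner forest (their Fig. 3(a)) and for $k$-BTSP (their Section 6);*

*(b) the polyhedron $\operatorname{conv}\{\chi^{\delta(S)}:0<|S|<\ell\}+\mathbb R^E_{\ge0}$, where $\chi$ denotes the incidence vector.*

### 4.1 Symmetric formulations

The program above is not symmetric in general, because the wiring of $\varphi$ distinguishes the items. We give two symmetric alternatives.

**A linear relaxation.** Fix $t\le\ell$. For each item $v$ and each $t$-set $T$, take a weight $0\le p_{v,T}\le1/\binom\ell t$ and capacities $y^{v,T}\ge0$. Require $\sum_Tp_{v,T}=1$ and $\sum_Ty^{v,T}\le x$. For each $u\in T\setminus\{v\}$, require a $v$–$u$ flow of value $p_{v,T}$ within the capacities $y^{v,T}$.

**Theorem 4.3.** *Let $2\le t\le\ell\le n/2$. Every symmetric linear relaxation of size less than $\binom nt$ has gap at least $\ell/(2000t)$. The relaxation above is symmetric, has size $\binom ntn^{O(1)}$, and has gap at most $2\ell/t$.*

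**A semidefinite relaxation.** Let $D=\lceil\sqrt\ell\,\rceil+6$. For each $1\le j<\ell$, take a matrix $Z_j\succeq0$ indexed by the sets of at most $D$ items. Require $x\ge0$ and

$$x(\delta(S))-\tfrac12=\sum_{I,I'\subseteq S}Z_j(I,I')\qquad\text{for all }S\text{ with }|S|=j.\tag{1}$$

There are $n^{O(D)}$ variables, so only that many of these equations are needed.

**Theorem 4.4.** *Let $2\le t\le\ell\le n/2$. Every symmetric semidefinite relaxation of size $R$ with $nR^2<\binom nt$ has gap at least $\sqrt\ell/(100t)$. The relaxation above is symmetric, has size $n^{O(\sqrt\ell)}$, and has gap at most 4.*

The table in Section 1 follows by taking $t$ to be a small constant multiple of $\ell$ in Theorem 4.3, and of $\sqrt\ell$ in Theorem 4.4. The matching upper bound for symmetric LPs is $P_\ell$ itself.

## 5 THEORETICAL ANALYSIS

### 5.1 Exactness of the compact formulation

For a subformula $\psi$, let $C_\psi$ be the set of pairs $(y,\beta)$ at its root for which constraints 2–4 can be satisfied within $\psi$. These constraints are homogeneous, so $C_\psi$ is a convex cone. Moreover,

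$$C_{\psi\wedge\psi'}=C_\psi\cap C_{\psi'},\qquad C_{\psi\vee\psi'}=C_\psi+C_{\psi'}.$$

For a leaf labeled $u$, the max-flow min-cut theorem gives

$$C_u=\{(y,\beta):\ y\ge0,\ \ y(\delta(S))\ge\beta(S)\text{ for all }S\subseteq V\setminus\{u\}\}.\tag{2}$$

To see this, join a new source to each $i\ne u$ with $\beta_i>0$ by an arc of capacity $\beta_i$. Join each $i\ne u$ with $\beta_i<0$ to the sink $u$ by an extra arc of capacity $-\beta_i$. Then ask for a flow that saturates the source arcs.

**Lemma 5.1.** *(i) If $\psi(S)=0$ and $(y,\beta)\in C_\psi$, then $y(\delta(S))\ge\beta(S)$.*

*(ii) If $\psi(K)=1$, then $\bigcap_{u\in K}C_u\subseteq C_\psi$.*

*Proof.* We use induction on $\psi$. At a leaf, (i) follows from (2) and (ii) is immediate. For (i), a false AND gate has a false child with the same pair. A false OR gate has two false children, and we add their inequalities. For (ii), both children of a true AND gate are true. At a true OR gate, give the whole pair to a true child and zero to the other. ∎

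Now fix $x\in P_\varphi$. A *core* is an inclusion-minimal nonempty set $K$ with $x(\delta(K))<1$. Cores exist because $\delta(V)=\emptyset$, and every core has $\varphi(K)=1$.

Distinct cores are disjoint, by a standard argument (cf. [14]). If $K$ and $K'$ met, then $K\setminus K'$ and $K'\setminus K$ would be nonempty proper subsets of cores. This would give

$$2\le x(\delta(K\setminus K'))+x(\delta(K'\setminus K))\le x(\delta(K))+x(\delta(K'))<2.$$

**Lemma 5.2.** *For every $v$, we can write $(x,\mathbf 1_v)=\sum_K(y^K,\beta^K)$, summed over the cores, with $(y^K,\beta^K)\in C_u$ for all $u\in K$.*

*Proof.* Let $K_0$ be the core containing $v$, or an arbitrary core if none contains $v$. For a core $K\ne K_0$, let $y^K$ equal $x$ on the edges inside $K$ and zero elsewhere. Let $\beta^K_i=x(\{i\},V\setminus K)$ for $i\in K$, and zero elsewhere.

If $u\in K$ and $u\notin S$, then

$$y^K(\delta(S))-\beta^K(S)=x(K\cap S,K\setminus S)-x(K\cap S,V\setminus K)=x(\delta(K\setminus S))-x(\delta(K)).$$

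The set $K\setminus S$ is nonempty. Either it equals $K$, or its cut has value at least 1. In both cases the right side is nonnegative, so $(y^K,\beta^K)\in C_u$ by (2).

The remainder is $y^{K_0}=x-\sum_{K\ne K_0}y^K\ge0$ and $\beta^{K_0}=\mathbf 1_v-\sum_{K\ne K_0}\beta^K$. Let $u\in K_0$ and $u\notin S$. If $v\notin S$, then $\beta^{K_0}(S)\le0$ and the inequality in (2) holds.

Otherwise, let $S'=S\setminus\bigcup_{K\ne K_0}K$. This set contains $v$. It contains no core, since it misses $u$ and is disjoint from the cores other than $K_0$. Hence $x(\delta(S'))\ge1$.

Consider an edge $ij$ with $i\in S'$ and $j\notin S'$. It lies inside no core $K\ne K_0$. If $j\notin S$, then $x_{ij}$ is counted in $y^{K_0}(\delta(S))$. If $j\in S$, then $j$ belongs to a core $K\ne K_0$, and $x_{ij}$ is counted in $\beta^K_j$. Therefore

$$y^{K_0}(\delta(S))+\sum_{K\ne K_0}\beta^K(S)\ge x(\delta(S'))\ge1,$$

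which says that $y^{K_0}(\delta(S))\ge\beta^{K_0}(S)$. ∎

*Proof of Theorem 4.1.* The program says that $(x,\mathbf 1_v)\in C_\varphi$ for every $v$. Suppose this holds, and let $S\ne\emptyset$ have $\varphi(S)=0$. Lemma 5.1(i), applied with any $v\in S$, gives $x(\delta(S))\ge1$.

Conversely, let $x\in P_\varphi$. By Lemma 5.1(ii), every summand in Lemma 5.2 lies in $C_\varphi$, and so does their sum.

Finally, each of the $n$ copies of $\varphi$ has fewer than $2|\varphi|$ nodes, and each node contributes $O(n^2)$ variables and constraints. ∎

*Proof of Corollary 4.2.* For (a), encode the connectivity constraints by a flow between each pair of items in an order. In the $k$-BTSP LP the cuts must have value 2, so we apply the flows and Theorem 4.1 to $x/2$.

That LP also requires, for each partition $\pi$ of $V$, that the edges crossing $\pi$ have total value at least $|\pi|-k$. These constraints describe the dominant of the forests with $n-k$ edges, which are the bases of a truncated graphic matroid (see [27]). Equivalently, $x\ge x'$ for some $x'$ in the forest polytope with $x'(E)=n-k$. Martin's formulation [24] expresses this in polynomial size.

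The polyhedron in (b) is the blocker of $P_\ell$, namely $\{d\ge0:\min_{x\in P_\ell}d\cdot x\ge1\}$. Dualizing the program of Theorem 4.1 turns this condition into a linear system of polynomial size. ∎

### 5.2 From symmetry to low degree

Let $\ell\le n/2$, and let $\mathcal S$ be the family of sets of $\ell-1$ items. Given a symmetric relaxation, put

$$\varepsilon=\inf_{x\in Q}x(\delta(S)).$$

By symmetry, this value is the same for every $S\in\mathcal S$. Place $S$ on one shelf and the other items on a second shelf at distance 1. The cheapest balanced forest then costs 1, and the relaxation has value $\varepsilon$. So we may assume $\varepsilon>0$, and the gap is at least $1/\varepsilon$.

Identify $S$ with its indicator variables $s_u$. A *conjunction* is a product of literals $s_u$ and $1-s_u$. For a balanced forest $F$, define

$$c(S)=|F\cap\delta(S)|=\sum_{uv\in F}(s_u-s_v)^2.$$

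We use two standard facts.

**Fact 5.3** ([9, Theorem 5.2B]). *Let $n>8$ and $t\le n/4$. A subgroup of $\mathrm{Sym}(V)$ of index less than $\binom nt$ contains all even permutations of $V\setminus T$, for some $T$ with $|T|<t$.*

**Fact 5.4** (see [11]). *The real functions on $\mathcal S$ form a direct sum of pairwise non-isomorphic irreducible $\mathrm{Sym}(V)$-modules $U_0,\dots,U_{\ell-1}$. Here $\dim U_j=\binom nj-\binom n{j-1}$, and $U_0\oplus\dots\oplus U_j$ consists of the restrictions of the polynomials of degree at most $j$.*

**Lemma 5.5.** *Let $n>8$, $t\le n/4$ and $t<\ell$, and let $F$ be a balanced forest.*

*(i) If the relaxation is linear and $R<\binom nt$, then on $\mathcal S$ the function $c-\varepsilon$ is a nonnegative combination of conjunctions of at most $t$ literals.*

*(ii) If it is semidefinite and $nR^2<\binom nt$, then on $\mathcal S$ the function $c-\varepsilon$ is a sum of squares of polynomials of degree at most $t$.*

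*Proof.* (i) By LP duality, each $S\in\mathcal S$ has multipliers $\lambda(S)\ge0$ such that

$$x(\delta(S))-\varepsilon=\sum_j\lambda_j(S)\,g_j\quad\text{on }\mathcal A.$$

Choose the unique such vector of least Euclidean norm. Given $\sigma$, compose the identity for $\sigma S$ with $\kappa$. This shows that the multiplier vectors for $\sigma S$ and for $S$ correspond under a permutation of coordinates that does not depend on $S$. The vectors of least norm correspond as well.

Hence the set of functions $\{\lambda_1,\dots,\lambda_R\}$ is closed under $\mathrm{Sym}(V)$, and each has a stabilizer of index at most $R$. By Fact 5.3, each $\lambda_j$ is invariant under the even permutations outside a set $T_j$ of fewer than $t$ items. These permutations act transitively on the members of $\mathcal S$ that have a given intersection with $T_j$. So $\lambda_j(S)$ depends only on $S\cap T_j$, and it is a nonnegative combination of conjunctions on $T_j$. Now evaluate the identity at a feasible point that projects to $F$.

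(ii) Replace $\mathcal A$ by the affine hull of the feasible set. Restrict $M$ to the sum of its ranges at feasible points. Both spaces are preserved by the symmetries, and the program is now strictly feasible.

By strong duality there is $\Lambda(S)\succeq0$ with $x(\delta(S))-\varepsilon=\langle\Lambda(S),M\rangle$ on $\mathcal A$. Choose the one of least Frobenius norm. As in (i), $\Lambda(\sigma S)=O\Lambda(S)O^{\mathsf T}$, and the same relation holds for the positive semidefinite square roots. So the entries of $\Lambda(S)^{1/2}$ span an invariant space of functions on $\mathcal S$, of dimension at most $R^2$.

For $t\le j<\ell$ we have

$$\dim U_j=\binom nj\frac{n-2j+1}{n-j+1}\ge\frac1n\binom nt>R^2.$$

By Fact 5.4, the entries have degree less than $t$. At a feasible point that projects to $F$, we obtain $c(S)-\varepsilon=\|\Lambda(S)^{1/2}M^{1/2}\|_{\mathrm{Frob}}^2$. ∎

**The hard forest.** Both lower bounds use a forest of two paths: $L$ with $\ell$ vertices and $L'$ with $n-\ell\ge\ell$ vertices. Choose positive integers $N,w$ with

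$$N(w+2)+1\le\ell.\tag{3}$$

Mark $N$ *blocks* of $w+1$ consecutive vertices in $L$, and $N$ blocks of $w$ consecutive vertices in $L'$. By (3), we can make the blocks disjoint and non-adjacent, and keep them away from the ends of the paths.

The set $L$ cuts no edge, but it is one item too large to lie in $\mathcal S$. Adding $b$ blocks of $L'$ gives a set of size $\ell+wb$, which equals $\ell-1$ at the impossible value $b=-1/w$. We show that low-degree certificates can hardly rule out such a value.

### 5.3 The lower bound for linear programs

Since every gap is at least 1, we may assume $\ell>2000t$. Take $N=20t$ and $w=\lfloor(\ell-1)/N\rfloor-2$. Then (3) holds and $w\ge\ell/(40t)$. Write $(z)_i=z(z-1)\cdots(z-i+1)$.

For a polynomial $g$ of degree at most $t$, let $\bar g(b)$ be its average over the sets obtained by adding $b$ blocks of $L'$ to $L$. The probability that $i$ given blocks are all added is $(b)_i/(N)_i$. So $\bar g$ is a polynomial in $b$ of degree at most $t$. Define

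$$\mathcal E_0(g)=\bar g(-1/w).$$

**Lemma 5.6.** *If $g$ has degree at most $t$ and vanishes on $\mathcal S$, then $\mathcal E_0(g)=0$.*

*Proof.* Work on $\{0,1\}^V$. Put $e=\sum_us_u-(\ell-1)$ and $s_I=\prod_{u\in I}s_u$. For $|I|<t$,

$$e\,s_I=\sum_{u\notin I}s_{I\cup\{u\}}-(\ell-1-|I|)\,s_I,$$

and the last coefficient is nonzero. Subtracting such multiples of $e$, we can write $g=eh+g'$, where $\deg h<t$ and $g'$ is multilinear and homogeneous of degree $t$.

Since $t\le\ell-1\le n-t$, the inclusion matrix of $t$-sets against $(\ell-1)$-sets has rank $\binom nt$ [18]. As $g'$ vanishes on $\mathcal S$, it is zero. Hence $\bar g(b)=(wb+1)\bar h(b)$ for $b=0,\dots,N$, and therefore for all $b$. ∎

The functional $\mathcal E_0$ is slightly negative on some conjunctions. We repair this with true distributions on $\mathcal S$. For $1\le i\le t$, define $\mathcal D_i$ as follows.

1. Choose $2i$ blocks of $L$ and $2i$ blocks of $L'$, uniformly and independently.
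2. Start from $L$ and add the chosen blocks of $L'$.
3. Remove the first chosen block of $L$ entirely, and remove the first $w$ vertices of each other chosen block of $L$.

The resulting set has $\ell-1$ items and cuts exactly $8i$ edges. Put

$$\mathcal E=\mathcal E_0+\frac1w\sum_{i=1}^t\Big(\frac23\Big)^i\,\mathbb E_{\mathcal D_i}.$$

**Lemma 5.7.** *Every conjunction $J$ of at most $t$ literals has $\mathcal E(J)\ge0$.*

*Proof.* If $J$ vanishes on every set formed from $L$ by adding blocks, then $\mathcal E_0(J)=0$ and we are done. Otherwise, $J$ asks for the vertices it mentions in $L$ to be present. It asks for those it mentions in $L'$ outside the blocks to be absent. Its other literals are satisfied by adding $i$ specified blocks of $L'$ and omitting $j$ others, where $i+j\le t$. Thus

$$\mathcal E_0(J)=\frac{(-1/w)_i\,(N+1/w)_j}{(N)_{i+j}}.$$

This is positive if $i=0$. For $i\ge1$ we have $|(-1/w)_i|\le i!/w$, and so

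$$|\mathcal E_0(J)|\le\frac1{w\binom Ni}\prod_{r=0}^{j-1}\Big(1+\frac{i+1}{N-i-r}\Big)\le\frac{\exp(2i/19)}{w\binom Ni}.$$

The last step uses $N-i-r\ge19t$, $j\le t$ and $i+1\le2i$.

Under $\mathcal D_i$, the $i$ specified blocks are all chosen with probability $\binom{2i}i/\binom Ni\ge2^i/\binom Ni$. Condition on this, and draw the remaining $i$ blocks of $L'$ and the $2i$ blocks of $L$ one at a time. The conjunction holds if none of these $3i$ draws is a block mentioned by $J$. Each draw is from at least $18t$ blocks, of which at most $t$ are mentioned.

So the term of $\mathcal D_i$ contributes to $\mathcal E(J)$ at least

$$\frac1{w\binom Ni}\Big(\frac43\Big(\frac{17}{18}\Big)^3\Big)^i.$$

This exceeds $|\mathcal E_0(J)|$, because $\frac43(\frac{17}{18})^3>1.12>\exp(2/19)$. The other terms are nonnegative. ∎

By Lemma 5.6, $\mathcal E$ vanishes on the polynomials of degree at most $t$ that vanish on $\mathcal S$. Since $\deg c=2\le t$, we may apply it to the identity of Lemma 5.5(i). Lemma 5.7 then gives $\mathcal E(c)\ge\varepsilon\,\mathcal E(1)\ge\varepsilon$.

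On the other hand, $\bar c(b)=2b$, so

$$\mathcal E(c)\le-\frac2w+\frac8w\sum_{i\ge1}i\Big(\frac23\Big)^i<\frac{48}w.$$

Hence $\varepsilon\le1920\,t/\ell$, which proves the lower bound in Theorem 4.3. ∎

### 5.4 The lower bound for semidefinite programs

We may assume $\sqrt\ell>100t$. Put

$$w+1=\Big\lfloor\frac{\sqrt\ell}{6t}\Big\rfloor\ge\frac{\sqrt\ell}{7t},\qquad H=16t^2,\qquad N=1+(w+1)H.$$

Then $N(w+2)+1\le35t^2(w+1)^2\le\ell$, so (3) holds. By Lemma 5.5(ii), $c-\varepsilon=\|f\|^2$ on $\mathcal S$, for a vector $f$ of polynomials of degree at most $t$.

Let $A$ be a uniformly random set of $a$ blocks of $L$. Independently, let $B$ be a uniformly random set of $b$ blocks of $L'$. Evaluate $f$ at the set obtained from $L$ by removing $A$ and adding $B$. Split $\mathbb E\|f\|^2$ into three parts:

$$G_1=\|\mathbb Ef\|^2,\qquad G_2=\mathbb E_A\|\mathbb E_Bf\|^2-\|\mathbb Ef\|^2,\qquad G_3=\mathbb E\|f\|^2-\mathbb E_A\|\mathbb E_Bf\|^2.$$

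Averaging replaces a product of $i$ distinct block indicators by $(a)_i/(N)_i$ or $(b)_i/(N)_i$. So each $G_i$ is a polynomial in $(a,b)$ of total degree at most $2t\le N$. We need three properties.

- $G_1$ is a sum of squares of polynomials, so it is nonnegative at every real point.
- $G_2$ and $G_3$ are variances, or averages of variances, so they are nonnegative at the integer points of $[0,N]^2$.
- There is no randomness in $A$ when $a=0$, and none in $B$ when $b=0$. Hence $G_2(0,b)$ and $G_3(a,0)$ are zero polynomials. In particular, $a$ divides $G_2$.

Restrict to the line $a=1+wr$, $b=1+(w+1)r$. For $r=0,\dots,H$, the random set has size $\ell-(w+1)a+wb=\ell-1$ and cuts $2(a+b)$ edges. Therefore

$$G_1+G_2+G_3=2(a+b)-\varepsilon.\tag{4}$$

Since $H\ge2t$, this identity holds for all real $r$.

Let $h(r)=G_2/a$, a polynomial of degree less than $2t$. At $r=0,\dots,H$ we have $b\le2a$, so (4) gives $0\le h(r)\le6$. Let $\mu$ be the maximum of $|h|$ on $[-1,H]$. Markov's inequality for derivatives of polynomials gives, on this interval,

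$$|h'|\le\frac{2(2t)^2}{H+1}\,\mu\le\frac\mu2.$$

Every point of the interval is within distance 1 of $\{0,\dots,H\}$. So $\mu\le6+\mu/2$, that is, $\mu\le12$.

Finally, take $r=-1/(w+1)$, where $b=0$ and $a=1/(w+1)$. There $G_1\ge0$, $G_2\ge-12a$ and $G_3=0$. By (4),

$$\varepsilon\le\frac{14}{w+1}\le\frac{98\,t}{\sqrt\ell}.$$

This proves the lower bound in Theorem 4.4. ∎

**Forests and tours.** Both proofs use only a forest with two trees. The ends of each path are never separated, so we may also close the paths into cycles. The lower bounds therefore hold as well for relaxations of the problems of [16] with at most $k$ trees or at most $k$ tours, for every $k\ge2$.

### 5.5 The symmetric upper bounds

Both relaxations of Section 4.1 are symmetric and have the stated sizes by construction. Let $F$ be a balanced forest. For each $v$, fix a set $K_v$ of $\ell$ vertices in the tree containing $v$.

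**The linear relaxation.** To represent $F$, let $p_{v,\cdot}$ be uniform on the $t$-subsets of $K_v$, and put $y^{v,T}=p_{v,T}\,\chi^F$.

Now take any feasible point, any $S$ with $0<|S|<\ell$, and any $v\in S$. Each $T\not\subseteq S$ has $y^{v,T}(\delta(S))\ge p_{v,T}$. Therefore

$$x(\delta(S))\ge1-\binom{\ell-1}t\Big/\binom\ell t=\frac t\ell.$$

So $(\ell/t)x\in P_\ell$, and Fact 3.1 completes the proof of Theorem 4.3. ∎

**The semidefinite relaxation.** By (1), every feasible point has $2x\in P_\ell$, so Fact 3.1 bounds the gap by 4. It remains to show that $F$ is feasible. That is, on the sets of each size $1\le j<\ell$, we must write $c-\frac12$ as a sum of squares of polynomials of degree at most $D$.

Let $q=\lceil\sqrt\ell\,\rceil$, and let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. Since $\mathsf T_q(1+z)\ge1+q^2z$ for $z\ge0$, we have $\mathsf T_q\big(\frac{\ell+1}{\ell-1}\big)\ge3$. Hence

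$$\rho(a)=\frac34\left(1-\mathsf T_q\Big(\frac{\ell+1-2a}{\ell-1}\Big)\Big/\mathsf T_q\Big(\frac{\ell+1}{\ell-1}\Big)\right)$$

satisfies $\rho(0)=0$, and $\frac12\le\rho\le1$ on $[1,\ell]$.

The polynomials $1-\rho$, $\rho-\frac12$ and $\rho(a)/a$ are thus nonnegative on $[1,\ell]$. By the Markov–Lukács theorem, each is a sum of squares of polynomials of degree at most $q/2$, with each square possibly multiplied by $a-1$, by $\ell-a$, or by both.

Fix $v$ and substitute $a=\sum_{u\in K_v}(1-s_u)$. On sets of size $j$,

$$a-1=(\ell-1-j)+\sum_{u\notin K_v}s_u,\qquad\ell-a=\sum_{u\in K_v}s_u.$$

Both are sums of squares, since a literal equals its own square. Next, on $\{0,1\}^V$ we have the identity

$$s_v\big(c-\tfrac12\big)=s_v\,c\,(1-\rho(a))+s_v\big(\rho(a)-\tfrac12\big)+\frac{\rho(a)}a\sum_{u\in K_v}s_v(1-s_u)(c-s_v+s_u).$$

Each factor $c-s_v+s_u$ is a nonnegative combination of conjunctions of two literals. To see this, telescope $s_v-s_u$ along the $v$–$u$ path in $F$, and use $(s_i-s_{i'})^2-(s_i-s_{i'})=2(1-s_i)s_{i'}$.

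So the right side is a sum of squares of polynomials of degree at most $q/2+6\le D$. Summing over $v$ and dividing by $j$ gives the required representation of $c-\frac12$. This completes the proof of Theorem 4.4. ∎

## 6 CONCLUSIONS

The balance constraints of order partitioning have an exact encoding of polynomial size, as the connectivity constraints do. For large $\ell\le n/2$, however, any such encoding must treat identical items differently. Among symmetric LPs, the best gap at size about $\binom nt$ is $\Theta(\ell/t)$.

Our compact formulation inherits the large exponent of known threshold formulas. We have not tested it and do not expect it to be practical. Finding a much smaller one remains open. For symmetric SDPs our bounds match at constant gap, up to a constant factor in the exponent, and we have not determined the full tradeoff at larger gaps.
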